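# Learned Matching Gains Can Be Certified at an Overhead Independent of the Number of Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-driven policy can work well long before anyone can prove that it does. Bastani, Bastani and McLaughlin (2026) warn that the winner's curse thrives in such "medium data" settings, and call for valid alternatives to inverse probability weighting (IPW). We determine what such alternatives can achieve for capacity-constrained matching with binary outcomes. Suppose an arbitrary learner that treats $L$ locations symmetrically achieves a true gain $\Delta$ from $n\ge\Delta^{-2}$ randomized records. Using the learner as a black box, we construct a feasible policy and certify 99% of that gain from $O(n/\Delta)$ records. The certificate is valid in finite samples without an outcome model. The overhead $1/\Delta$ does not depend on the number of locations, the covariates, or the learner. For noisy outcomes and $n\ge\Delta^{-3}$, we show that the worst-case cost of certification is $\min\{n/\Delta,\;n+L/\Delta^2\}$ up to logarithms, where the second term is the cost of IPW. When match effects are small, our procedure needs only the geometric mean of $n$ and $L/\Delta^2$. The main idea is that a symmetric learner whose runs agree has recognized real differences between locations, and these can be converted into a gain that is cheap to verify.

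## 1. Introduction

A resettlement agency holds $n$ historical placements. It fits a model of employment at each of $L$ locations and solves an assignment problem. It then has to say how much the new policy improves on random assignment.

Bastani, Bastani and McLaughlin (2026), henceforth BBM, show that the fitted model cannot be trusted to answer. Model-based evaluation can promise large gains that do not exist, even when the model is accurate, stable and well specified, the data are randomized, and the sample is split. IPW on held-out data is valid, but it needs about $L/\Delta^2$ records to confirm that a deterministic matching gains $\Delta$. BBM locate the greatest danger in a *medium data* regime, with enough data to fit a convincing model and too little for IPW. They ask for valid methods that overcome this limitation.

Their argument leaves open whether this regime is a weakness of IPW or a limit on every valid method. We study the following version of the question.

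> If a learner really gains $\Delta$ from $n$ records, how many records does it take to prove such a gain to someone who trusts no model?

For fixed policies, IPW cannot be improved in general. Learned policies have more structure. A typical pipeline has no prior opinion about which location is which, so renaming the locations in its input only renames them in its output. We call such a learner *label-blind*. This is our only assumption on the learner.

### 1.1. Our Contributions

**A general certification theorem.** Our main result, Theorem 2, turns any label-blind learner into a valid procedure that certifies almost all of its gain from $O(n/\Delta)$ records, provided $n\ge\Delta^{-2}$. If outcomes are noisy and the covariate–location interactions are at most $\beta$, the cost falls to order

$$\frac{\beta n+\sqrt{n\min\{n,L\}}}{\Delta},$$

plus a term that is $O(n)$ once $n\ge\Delta^{-3}$. The certified policy may differ from the learner's, and we show that this freedom is necessary.

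**Matching impossibility results.** Theorem 1 gives two obstacles to certification, one for each term above. Together, the two theorems determine the width of the medium-data regime (Corollary 1). Proposition 1 describes what can be certified inside it. For equal capacities, outcome probabilities in $[1/4,3/4]$, $n\ge\Delta^{-3}$ and $m\ge5n$, the worst case is as follows, up to logarithms and an additive $m^{-1/2}$.

| Records $m$ | Certifiable gain, in expectation |
|---|---|
| Below $\sqrt{n\min\{n,L\}}/\Delta$ | None |
| Between the two thresholds | $m\Delta^2/n$ |
| Above $\min\{n/\Delta,\;L/\Delta^2\}$ | $\Delta$ |

### 1.2. Related Work

**Model-free evaluation.** Importance weighting is minimax optimal for a fixed policy with rich covariates (Wang et al. 2017; see also Li et al. 2015). Methods for large action spaces avoid this bound by assuming structure, such as an action embedding (Saito and Joachims 2022). Our certificates need no such assumption. Bansak et al. (2026) apply model-free estimators to refugee data.

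**Policy learning accounting for policy evaluation.** Thomas et al. (2015), Swaminathan and Joachims (2015), Chernozhukov et al. (2025) and Bastani et al. (2025) choose policies that are easier to validate. We take from this work the idea of changing the policy in order to certify it. Our new guarantee compares the certificate with the true gain of an arbitrary learner.

**Relations between policy learning problems.** The closest work is Bastani, Bastani and Chen (2026). They compare finding an optimal policy, finding an improving policy, and deciding whether one exists. They observe that an algorithm might output a good policy without knowing it, and define their problems to exclude this case. That excluded gap is the one we measure. Reductions between learning and refutation in classification (Vadhan 2017, Kothari and Livni 2018) are related in spirit.

**Techniques.** Averaging learned policies is a form of bagging (Breiman 1996), used for policy learning and evaluation by Portugaly and Pfeiffer (2018), Shi et al. (2020) and Barnhard et al. (2026). Turning a distinguisher into a predictor is the hybrid argument (Yao 1982, Goldwasser and Micali 1984). We also use the decomposition of Hoeffding (1948), a logarithmic confidence bound (Catoni 2012, Sakhi et al. 2024), and the mixture method for testing lower bounds (Paninski 2008). Our main new step is Lemma 5, which converts the IPW variance that survives averaging into the gain of a bounded, feasible policy.

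## 2. Mathematical Formulation of Certification

Covariates $X$ follow a known distribution $P$ on an arbitrary space. Location $a\in[L]$ has capacity share $p_a>0$, with $\sum_ap_a=1$. A *record* is $(X,T,Y)$, where $T\sim p$ is independent of $X$ and $Y\sim\mathrm{Bernoulli}(f(X,T))$. Records are i.i.d. and $f$ is unknown. This is the data-generating process of BBM's refugee simulation, with arbitrary $f$. All maps are assumed measurable.

For a function $v(x,a)$, write $v_a=v(\cdot,a)$. Let $\langle\cdot,\cdot\rangle_P$ be the inner product of $L^2(P)$, and let $\langle v,v'\rangle=\sum_ap_a\langle v_a,v'_a\rangle_P$, with norm $\|v\|$. Double centering,

$$(\Pi v)(x,a)=v(x,a)-\sum_bp_bv(x,b)-\int v_a\,dP+\langle v,1\rangle,$$

is an orthogonal projection with $\sup|\Pi v|\le4\sup|v|$. The *interaction* is $g=\Pi f$, and the *main effect* of location $a$ is $h_a=\int f_a\,dP$.

A *policy* sends $x$ to $a$ with probability $p_aw(x,a)$, where

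$$w\ge0,\qquad\sum_ap_aw(x,a)=1\ \text{ for all }x,\qquad\int w_a\,dP=1\ \text{ for all }a.$$

The last condition fills each location to capacity. Random assignment is $w=1$. The *gain* of $w$ is

$$G(w)=\langle f,w-1\rangle=\langle g,w\rangle .$$

The IPW term $(w(X,T)-1)Y$ has mean $G(w)$ and second moment at most $\|w\|^2$.

**Lemma 1.** *Suppose $[L]$ is partitioned into $J$ sets, and a policy $w$ has $w_a=w_b$ whenever $a,b$ lie in the same set. Then $\|w\|^2\le J$.*

*Proof.* A set with total share $q$ and common weight $w_a$ has $qw_a\le1$. It therefore contributes $q\int w_a^2\,dP\le\int w_a\,dP=1$. ∎

We partition the locations into $k\le n$ *tiers*, with equal shares within each tier. Tiers record what the learner may distinguish in advance. The main case is $k=1$.

**Definition 1.** A *learner* $A$ maps a dataset $D$ of $n$ records to a policy. It is *label-blind* if $A(\tau D)_{\tau a}=A(D)_a$ for all $D$, all $a$, and every transposition $\tau$ of two locations in one tier. Its *gain* is $\mathbb E\,G(A(D))=G(\bar w)$, where $\bar w=\mathbb E\,A(D)$.

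We identify a randomized learner with its average over its internal randomness, which has the same gain. Fitting the same regression method at every location and then solving an assignment problem, as in Bansak et al. (2018), is label-blind when ties are broken symmetrically.

**Definition 2.** A *certifier* maps $m$ records to a policy $\hat w$ and a certificate $\hat\Delta\in[0,1]$. It is *$\delta$-valid* if $\mathbb P_f[G(\hat w)<\hat\Delta]\le\delta$ for every $f$.

Finally, for $\beta>0$ and $\nu\in[0,1/4]$, let $\mathcal F(\beta,\nu)$ be the set of $f$ with $|g|\le\beta$ and $f(1-f)\ge\nu$ everywhere. Every $f$ lies in $\mathcal F(2,0)$. We use these classes only to describe power. Validity is always required for all $f$.

## 3. Real Gains Can Be Impossible to Certify

In this section, $k=1$, $p_a=1/L$, $L\ge2$ and $0<\beta\le1$.

### 3.1. Theoretical Analysis

**Theorem 1.** *Let $C_1=3\cdot10^4$. In each case below, there are a distribution $P$ and a label-blind learner with the following property. For every $\delta$-valid certifier on $m$ records, there is an $f\in\mathcal F(\beta,3/16)$ on which the learner gains at least $\Delta$, and yet $\mathbb P_f[\hat\Delta>\Gamma]\le\sqrt{2\delta}$.*

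*(a) $\Gamma=0$, provided that*
$$\Delta\le\frac{\beta^2}{240}\min\Big\{1,\frac nL\Big\}\qquad\text{and}\qquad m\le\frac{\sqrt{n\min\{n,L\}}}{75\Delta}.$$

*(b) $\Gamma=C_1m\Delta^2\log L/(\beta n)$, provided that*
$$n\beta^2\ge2C_1L\log L\qquad\text{and}\qquad\max\Big\{\frac1{\Delta^2},\frac L{4\beta\Delta}\Big\}\le m\le\frac L{32\Delta^2}.$$

*Proof.* In both cases we construct a null $f^0$ under which every policy gains at most $\Gamma$. Validity then gives $\mathbb P_{f^0}[\hat\Delta>\Gamma]\le\delta$. We also construct a mixture of alternatives whose likelihood ratio on $m$ records has second moment at most 2 under $f^0$. By Cauchy–Schwarz, some alternative has $\mathbb P_f[\hat\Delta>\Gamma]\le\sqrt{2\delta}$. All our instances satisfy $|f-1/2|\le\beta/4$, so they lie in $\mathcal F(\beta,3/16)$.

**(a) Instances.** Let $t=\lceil4n/L\rceil$ and $d=Lt$, so that $\max\{4n,L\}\le d\le5\max\{n,L\}$. The covariate $(i,\sigma)$ is uniform on $[d]\times\{\pm1\}$, and we call $i$ the type. For each type and each $j\le L/2$, draw $z_{i,2j-1}=-z_{i,2j}$ as an independent random sign. Put $z_{iL}=0$ if $L$ is odd. Set

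$$f^0=\tfrac12,\qquad f^z((i,\sigma),a)=\tfrac12+\alpha\sigma z_{ia},\qquad\alpha^2=\frac{15\Delta\max\{n,L\}}n\le\frac{\beta^2}{16}.$$

**The learner.** Call a record *usable* if no other record has its type and fewer than $t$ other records have its location. For each usable record $((i,\sigma),a,y)$, put $\rho(i)=a$ and $\hat z_i=\sigma(2y-1)$. Extend $\rho$ uniformly at random to a map with exactly $t$ types per location, and give the remaining types random signs $\hat z_i$. Send $(i,\hat z_i)$ to $\rho(i)$, and send $(i,-\hat z_i)$ to a uniformly random location.

This rule is feasible and label-blind. Since $\sum_az_{ia}=0$, its gain is $\frac\alpha{2d}\sum_i\hat z_iz_{i\rho(i)}$. Whatever its value, a record is usable with probability at least $1-n/d-n/(Lt)\ge1/2$. A usable record of type $i$ at location $a$ has $\mathbb E\hat z_i=2\alpha z_{ia}$. At least two thirds of the locations have $z_{ia}^2=1$, and the remaining types contribute zero in expectation. So for every $z$, the learner gains at least $n\alpha^2/(3d)\ge\Delta$.

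**Indistinguishability.** One record has likelihood ratio $1+2\alpha\sigma z_{ia}(2y-1)$. For independent $z,z'$, the product of the two ratios has null mean $1+8\alpha^2S/(dL)$, where $S$ is a sum of at most $dL/2$ independent signs. The required second moment is thus at most

$$\mathbb E\exp\Big(\frac{8m\alpha^2S}{dL}\Big)\le\exp\Big(\frac{16m^2\alpha^4}{dL}\Big)\le e^{16/25}<2,$$

because $m\alpha^2\le\sqrt{L\max\{n,L\}}/5\le\sqrt{dL}/5$.

**(b) Instances.** The hypotheses force $L\ge32$, so $\log(8L^2)\le3\log L$. Let

$$R=\lceil32m\Delta^2\rceil\le L,\qquad\mu=\frac\beta4,\qquad\alpha=\frac{2\Delta L}R\le\mu,\qquad q=\frac{64L\log(8L^2)}{n\mu^2}\le\frac14 .$$

The covariate is $(i,\xi)$, where $i$ is uniform on $[L]$ and $\xi_1,\dots,\xi_R$ are $\mathrm{Bernoulli}(q)$, all independent. For $a>R$, put $f^0=f^1=1/2$. For $a\le R$, put

$$f^0((i,\xi),a)=\tfrac12-\mu\xi_a,\qquad f^1((i,\xi),a)=\tfrac12-\mu\xi_a+\alpha\mathbf 1\{i=a\}.$$

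Under $f^0$, no policy has value above $1/2$, and random assignment has value $1/2-\mu qR/L$. Since $R\le33m\Delta^2$, every gain is at most $\mu qR/L\le\Gamma$.

**The learner.** For $a\in[L]$ and $j\in[R]$, let $S_{aj}$ be the sum over all records of $\mathbf 1\{T=a\}\,\xi_j\,(1/2-\mu/2-Y)$. Under $f^1$, each summand is bounded by 1 and has second moment at most $q/L$. Its mean is at least $\mu q/(4L)$ if $a=j$, and at most $-\mu q/(4L)$ otherwise. Apply Chernoff's bound with parameter $\mu/8$, using $e^u\le1+u+u^2$ for $|u|\le1$. Each $S_{aj}$ then has the sign of its mean except with probability $\exp(-n\mu^2q/(64L))=1/(8L^2)$.

If the pairs with $S_{aj}>0$ define an injection $j\mapsto a$ on $[R]$, extend it uniformly at random to a permutation $\rho$ of $[L]$. Otherwise draw $\rho$ uniformly. Send $(i,\xi)$ to $\rho(i)$. This rule is feasible and label-blind, and its gain under $f^1$ is

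$$\frac\alpha L\,\#\{j\le R:\rho(j)=j\}-\frac{\alpha R}{L^2}.$$

The expectation is at least $(7/8-1/L)\alpha R/L\ge\Delta$.

**Indistinguishability.** The two instances differ on a set of probability $R/L^2$. The $\chi^2$ divergence for one record is therefore at most $16\alpha^2R/(3L^2)=64\Delta^2/(3R)\le2/(3m)$. The second moment is at most $e^{2/3}<2$. ∎

### 3.2. Contextualizing Our Result

The proof uses validity at only one null instance. It therefore covers every diagnostic, bootstrap or debiasing method. It also applies when the analyst has a well-specified model, as long as the model contains that null.

The two obstacles are different. In (a), the learner acts on individual observations that a second sample rarely repeats. In (b), it extrapolates. It recognizes a location by the people it serves badly and infers whom it serves well.

Under the null in (b), every policy that ignores $\xi$ has zero gain. Hence no output of the learner, and no average of its outputs, can be reliably certified until $m$ is of order $L/\Delta^2$. A better certifier must construct a new policy.

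## 4. Label-Blindness Makes Gains Certifiable

We return to general shares and tiers. The idea is to run the learner $K$ times and average the policies. If the runs disagree, the average is spread over many locations and IPW evaluates it accurately.

If the runs agree, the learner must be recognizing locations from their outcomes, because it cannot use their names. Among locations with similar main effects, it can do so only through their interactions. We locate those interactions by measuring how the learner responds to one artificial record. This yields a second policy, the *probe*, whose weights are at most 2.

### 4.1. Theoretical Analysis

The certifier takes tuning parameters $(\beta,\nu)$, with default $(2,0)$. With the convention $1/0=\infty$, define

$$\theta=\min\Big\{1,\frac\beta\nu\Big\},\quad\Lambda=\min\Big\{n,\frac L\nu\Big\},\quad H=\min\Big\{\sqrt{kn},\Big(\frac{k^2n}\nu\Big)^{1/3}\Big\},\quad\kappa_a=\min\Big\{p_a,\frac1{8\nu n}\Big\}.$$

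Let $\delta\in(0,1/2]$, $\ell=\log(2/\delta)$ and $M=Kn\ge\ell$. One *round at level $\delta$* uses $5M$ records, with fresh records at each step.

**Step 1: Average.** Run $A$ on $K$ blocks of $n$ records. Let $W$ be the average of the resulting policies.

**Step 2: Group.** From $M$ records, compute $\hat h_a=\min\{1,\sum_iY_i\mathbf 1\{T_i=a\}/(Mp_a)\}$. For a tier $S$ with total share $q$ and common value $\kappa$ of $\kappa_a$, let $r_S=\lceil(n^2q\kappa)^{1/3}\rceil$. If $|S|\le r_S$, make each of its locations a separate *group*. Otherwise, divide $[0,1]$ into $r_S$ equal intervals and group the locations of $S$ by the interval containing $\hat h_a$. For $a$ in group $\mathcal C$, let

$$U_a=W_a-\frac1{|\mathcal C|}\sum_{b\in\mathcal C}W_b,\qquad F_a(D)=\langle U_a,A(D)_a\rangle_P .$$

**Step 3: Probe.** Take two blocks $D,D'$ of $n$ records. For distinct $a,b$ in one group, form a random dataset $\tilde D$ as follows. Draw $s$ uniformly from $[0,1]$ and $j$ uniformly from $[n]$. Independently for each $i$, take the $i$th record of $D$ or of $D'$ according to a fair coin, and exchange the labels $a,b$ in it with probability $s$. Let $\tilde D[x,c,y]$ be $\tilde D$ with its $j$th record replaced by $(x,c,y)$. Define

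$$\phi_{ab}(x)=\frac{p_a}4\,\tilde{\mathbb E}\Big[F_a(\tilde D[x,a,1])-F_a(\tilde D[x,a,0])-F_a(\tilde D[x,b,1])+F_a(\tilde D[x,b,0])\Big],$$

where $\tilde{\mathbb E}$ averages over $s$, $j$, the coins and the exchanges, with the data held fixed. For $a\in\mathcal C$, let

$$\Phi_a=\frac1{|\mathcal C|}\sum_{b\in\mathcal C\setminus\{a\}}(\phi_{ab}-\phi_{ba}).$$

Let $\mathrm{clip}$ truncate to $[-1,1]$. Then $1+\frac14\Pi\,\mathrm{clip}(\Phi/(2\theta))$ is a policy with values in $[0,2]$. Let $V$ be the average of these policies over $K$ independent pairs of blocks.

**Step 4: Certify.** On $M$ records, compute for $w\in\{W,V\}$

$$\mathrm{LCB}(w)=\frac1{\lambda M}\Big(\sum_{i=1}^M\log\big(1+\lambda(w(X_i,T_i)-1)Y_i\big)-\ell\Big),\qquad\lambda=\frac{\sqrt{\ell/M}}{2\|w\|}.$$

Return whichever of $(W,\mathrm{LCB}(W))$, $(V,\mathrm{LCB}(V))$ and $(1,0)$ has the largest certificate, capping the certificate at 1.

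The full certifier runs $R=\lceil22\log(1/\delta)\rceil$ independent rounds at level $\delta/R$, with $K=\lfloor m/(5nR)\rfloor$. It returns the pair with the largest certificate, or $(1,0)$ if $m$ is too small to run the rounds. From here on, $C$ denotes an absolute constant.

**Theorem 2.** *The certifier is $\delta$-valid. Suppose that $A$ is label-blind and gains at least $\Delta>0$ on some $f\in\mathcal F(\beta,\nu)$. If $\varepsilon\in(0,1)$ and*

$$m\ge\frac{C\log^2(1/\delta)}{\varepsilon^2}\left(\frac{\theta n+\sqrt{n\Lambda}}\Delta+\frac H{\Delta^2}\right),$$

*then $\mathbb P_f[\hat\Delta\ge(1-\varepsilon)\Delta]\ge1-\delta$. With the default parameters, this holds for every $f$, and the expression in parentheses is at most $3n/\Delta$ whenever $n\ge k/\Delta^2$.*

With fewer records, part of the gain can still be certified.

**Proposition 1.** *Let $A$, $f$ and $\Delta$ be as in Theorem 2. If $m=5Kn\ge C\ell(\sqrt{n\Lambda}/\Delta+H/\Delta^2)$, then one round at level $\delta$ satisfies*

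$$\mathbb E\hat\Delta\ge\min\Big\{\frac\Delta2,\frac{m\Delta^2}{C\ell\theta n}\Big\}-C\sqrt{\frac\ell m}.$$

To compare with Theorem 1, take $k=1$ and $\delta=\Delta^2/50$, so that false certificates contribute little to $\mathbb E\hat\Delta$. Let $m^*$ be the least $m\ge n$ with the following property. For every $P$ and every label-blind learner, some $\delta$-valid certifier on $m$ records has $\mathbb E\hat\Delta\ge\Delta/2$ on every $f\in\mathcal F(\beta,3/16)$ on which the learner gains at least $\Delta$.

**Corollary 1 (Width of the medium-data regime).** *Let $L\ge2$, $\beta\le1$ and $n\ge\Delta^{-3}$. Suppose that either (i) $\Delta\le\beta^2\min\{1,n/L\}/240$, or (ii) $n\beta^2\ge2C_1L\log L$ and $\Delta\le\beta/16$. Then, up to factors polynomial in $\log L$ and $\log(1/\Delta)$,*

$$m^*\asymp\min\left\{\frac{\beta n+\sqrt{n\min\{n,L\}}}\Delta,\;n+\frac L{\Delta^2}\right\}.$$

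The proofs are in Appendix A.

### 4.2. Contextualizing Our Result

Taking $\beta=1$ allows every $f$ with values in $[1/4,3/4]$ and gives $m^*\asymp\min\{n/\Delta,\;n+L/\Delta^2\}$. Condition (i) then covers every achievable gain up to a constant, because a label-blind learner gains at most $2n/L$. To see this, suppose $n<L$ and let $o\le n/L$ be the total share of the observed locations. The other locations have a common weight, which is at most $1/(1-o)$. Hence $G(w)\le\langle1,(w-1)^+\rangle\le2o$.

The theorem also clarifies the role of stability. BBM show that stability does not justify the gain a model promises. Lemma 5 shows that, for a label-blind learner, agreement between runs beyond what main effects explain is evidence of *some* real gain. That gain may belong to a different policy.

### 4.3. Connection to Practice

In the range of Corollary 1, held-out IPW is already optimal in the worst case once each location has about $1/(\beta\Delta)$ training records. Below that threshold, our certifier needs fewer records. When $n\ge L$ and $\beta\le\sqrt{L/n}$, it replaces IPW's overhead $L/(n\Delta^2)$ by its square root. The benefit is greatest with many thinly observed options, such as caseworkers or employers.

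Unequal capacities can be reduced to few tiers. Round each $p_a$ down to a power $p'_a$ of $1+\varepsilon$, and keep each record at $a$ with probability $p'_a/p_a$. The retained records come from a problem with shares proportional to $p'$ and $O(1+\varepsilon^{-1}\log(p_{\max}/p_{\min}))$ tiers. Deploy the certified policy on a fraction $\sum_ap'_a$ of arrivals, and fill the remaining capacity at random. This keeps at least a fraction $1/(1+\varepsilon)$ of the certificate. The benchmark is then the learner's gain on the rounded problem.

## 5. Discussion and Broader Implications

The medium-data regime is real: there are sample sizes at which a policy works and no valid method can show it. For matching, however, its width is bounded. A label-blind learner's gain can be certified with a factor $O(1/\Delta)$ more data, however many locations there are, and this factor is sometimes necessary.

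Our results concern sample size. The constants are large, and the probe averages over many refits of the learner, so we make no claim about running time or about any existing dataset. We also assume binary outcomes, a known covariate distribution, and historical assignments that do not depend on covariates.

One range of the refined, $\beta$-dependent bound remains open. When $\beta^2$ is much smaller than both $\Delta$ and $L/n$, Theorem 2 applies, but we have no matching lower bound. Certification may be cheaper still in that range.

## References

Bansak K, et al. (2018) Improving refugee integration through data-driven algorithmic assignment. *Science* 359.

Bansak K, Paulson E, Rothenhäusler D, Ferwerda J, Hainmueller J, Hotard M (2026) Robustness of refugee-matching gains to off-policy evaluation choices. arXiv:2605.06686.

Barnhard H, Opocher G, Singh R (2026) Stable policy learning. arXiv:2609.19418.

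Bastani H, Bastani O, Chen S (2026) A hierarchy of policy learning problems. arXiv:2607.03385.

Bastani H, Bastani O, McLaughlin B (2025) Beating the winner's curse via inference-aware policy optimization. arXiv:2510.18161.

Bastani H, Bastani O, McLaughlin B (2026) Winner's curse drives false promises in data-driven decisions. arXiv:2602.08892.

Breiman L (1996) Bagging predictors. *Machine Learning* 24.

Catoni O (2012) Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.

Chernozhukov V, Lee S, Rosen A, Sun L (2025) Policy learning with confidence. Preprint.

Goldwasser S, Micali S (1984) Probabilistic encryption. *J. Comput. System Sci.* 28.

Hoeffding W (1948) A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

Kothari P, Livni R (2018) Improper learning by refuting. *ITCS*.

Li L, Munos R, Szepesvári C (2015) Toward minimax off-policy value estimation. *AISTATS*.

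Paninski L (2008) A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54.

Portugaly E, Pfeiffer J (2018) Unbiased estimation of the value of an optimized policy. arXiv:1806.02794.

Saito Y, Joachims T (2022) Off-policy evaluation for large action spaces via embeddings. *ICML*.

Sakhi O, Aouali I, Alquier P, Chopin N (2024) Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*.

Shevtsova I (2011) On the absolute constants in the Berry–Esseen type inequalities for identically distributed summands. arXiv:1111.6554.

Shi C, Lu W, Song R (2020) Breaking the curse of nonregularity with subagging. *J. Machine Learning Res.* 21.

Swaminathan A, Joachims T (2015) Counterfactual risk minimization: Learning from logged bandit feedback. *ICML*.

Thomas P, Theocharous G, Ghavamzadeh M (2015) High confidence policy improvement. *ICML*.

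Vadhan S (2017) On learning vs. refutation. *COLT*.

Wang Y-X, Agarwal A, Dudík M (2017) Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*.

Yao A (1982) Theory and applications of trapdoor functions. *FOCS*.

## Appendix A. Proofs for Section 4

### A.1. General Results

We begin with two standard facts. The first controls the confidence bound.

**Lemma 2.** *For any $f$ and any policy $w$ fixed before Step 4,*
$$\mathbb P[\mathrm{LCB}(w)>G(w)]\le\delta/2\qquad\text{and}\qquad\mathbb E\,(G(w)-\mathrm{LCB}(w))^+\le5\|w\|\sqrt{\ell/M}.$$

*Proof.* Let $S=(w(X,T)-1)Y\ge-1$. Since $\|w\|\ge1$ and $\ell\le M$, we have $\lambda\le1/2$. The first claim follows from $\mathbb E(1+\lambda S)\le e^{\lambda G(w)}$ and Markov's inequality applied to the product over records.

For $u\ge-1/2$, we have $(1+u)^{-1}\le1-u+2u^2$. Thus $\mathbb E(1+\lambda S)^{-1}\le\exp(-\lambda G(w)+2\lambda^2\|w\|^2)$. Markov's inequality gives, for all $t\ge0$,

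$$\mathbb P\Big[G(w)-\mathrm{LCB}(w)>2\lambda\|w\|^2+\frac{\ell+t}{\lambda M}\Big]\le e^{-t}.$$

Integrating over $t$ and using $\ell\ge1$ gives the second claim. ∎

**Lemma 3.** *The average of $K$ i.i.d. variables in $[-\theta,\theta]$ with mean $\mu$ is at least $\mu-8\theta/K$ with probability at least $3/8$.*

*Proof.* Let $\sigma$ be the standard deviation of the sum. If $\sigma\le8\theta$, Cantelli's inequality gives probability at least $1/2$. Otherwise, apply the Berry–Esseen theorem, whose constant for i.i.d. summands is below $1/2$ (Shevtsova 2011). The centered summands are bounded by $2\theta$, so the distribution function of the standardized sum is within $\theta/\sigma<1/8$ of the normal one. The sum therefore exceeds its mean with probability at least $3/8$. ∎

### A.2. Agreement Implies Gain

From now on, $A$ is label-blind and $f\in\mathcal F(\beta,\nu)$. The next lemma shows that $\phi_{ab}$ is correlated with $f_a-f_b$ and has small norm.

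**Lemma 4.** *Condition on Steps 1 and 2. For distinct $a,b$ in one group, $|\phi_{ab}|\le1$ and*

$$\langle U_a,\bar w_a-\bar w_b\rangle_P=4n\,\mathbb E\langle f_a-f_b,\phi_{ab}\rangle_P,\tag{1}$$

$$\mathbb E\|\phi_{ab}\|_P^2\le\kappa_a\|U_a\|_P^2.\tag{2}$$

*Proof.* Write $p=p_a=p_b$ and $F=F_a$. We have $|U_a|\le1/p$, $0\le A(D)_a\le1/p$ and $\int A(D)_a\,dP=1$. Therefore

$$|F|\le1/p\qquad\text{and}\qquad|F|\le\|U_a\|_P/\sqrt p.$$

These give $|\phi_{ab}|\le1$ and $\|\phi_{ab}\|_P^2\le p\|U_a\|_P^2$.

**Proof of (1).** Let $Q_0$ be the law of a record, and $Q_1$ its law after exchanging $a$ and $b$. Let $Q_s=(1-s)Q_0+sQ_1$. Given $s$, the dataset $\tilde D=(Z_1,\dots,Z_n)$ has law $Q_s^n$. Let $\omega(s)=\mathbb E_{Q_s^n}F$. Then $\omega(0)=\langle U_a,\bar w_a\rangle_P$, and label-blindness gives $\omega(1)=\langle U_a,\bar w_b\rangle_P$. By the product rule,

$$-\omega'(s)=\sum_{j=1}^n\int\mathbb E_{Q_s^n}[F\mid Z_j=z]\;d(Q_0-Q_1)(z).$$

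The signed measure $Q_0-Q_1$ equals $p(f_a-f_b)\,dP$ on $(T,Y)=(a,1)$ and $(b,0)$. It equals the negative of this on $(a,0)$ and $(b,1)$, and it vanishes elsewhere. Integrating over $s$ gives (1).

**Proof of (2).** It remains to prove the bound $\|U_a\|_P^2/(8\nu n)$ when $\nu>0$. Fix $s$. We may perform the random exchanges on all $2n$ records before tossing the coins, which gives two independent blocks with law $Q_s^n$. For $c\in\{a,b\}$, let $\psi_{jc}(x)$ be the average of $F(\tilde D[x,c,1])-F(\tilde D[x,c,0])$ over the coins alone. By Jensen's inequality,

$$\mathbb E\|\phi_{ab}\|_P^2\le\frac{p^2}{8n}\sup_s\sum_{j=1}^n\sum_{c\in\{a,b\}}\mathbb E\|\psi_{jc}\|_P^2.\tag{3}$$

Let $F=\sum_{I\subseteq[n]}F_I$ be the Hoeffding decomposition under $Q_s^n$. Each $F_I$ depends only on the records in $I$ and has mean zero in each of them, so $\mathbb EF^2=\sum_I\mathbb EF_I^2$. For $j\in I$, let $\partial_{jxc}F_I$ be the change in $F_I$ when record $j$ moves from $(x,c,0)$ to $(x,c,1)$. This function has mean zero in each record of $I\setminus\{j\}$.

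Expand $\psi_{jc}(x)^2$ using two independent sets of coins. A product of two terms has mean zero unless both have the same $I$ and the two sets of coins agree on $I\setminus\{j\}$. Hence

$$\mathbb E\,\psi_{jc}(x)^2=\sum_{I\ni j}2^{1-|I|}\,\mathbb E(\partial_{jxc}F_I)^2.$$

Under $Q_s$, the success probability at $(x,c)$ lies between $f_a(x)$ and $f_b(x)$, so the outcome has variance at least $\nu$. Conditioning on everything except $Y_j$ gives

$$\mathbb EF_I^2\ge p\nu\sum_{c\in\{a,b\}}\int\mathbb E(\partial_{jxc}F_I)^2\,dP(x).$$

Since $|I|\,2^{1-|I|}\le1$, the double sum in (3) is at most $\mathbb EF^2/(p\nu)\le\|U_a\|_P^2/(p^2\nu)$. The claim follows. ∎

We can now prove the central estimate. The averaged policy can have large IPW variance only if the probe has a large gain.

**Lemma 5.** *Let $\gamma$ be the conditional mean of $G(V)$ given Steps 1 and 2. There is a variable $\zeta\ge0$, determined by those steps, such that*

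$$\|W\|^2\le128\,n\theta\gamma^++\zeta\qquad\text{and}\qquad\mathbb E\zeta\le4100\,(H+\Lambda/K).$$

*Proof.* Let $J$ be the number of groups. If the tier of $a$ was split into intervals, let $e_a$ be $h_a$ minus the left endpoint of the interval containing $\hat h_a$. Otherwise let $e_a=0$. Then $h_a-e_a$ is constant on each group. Define

$$\eta^2=n^2\sum_ap_a\kappa_ae_a^2,\qquad\zeta=J+16\|W-\bar w\|^2+1024\,\eta^2.$$

**The remainder is small.** Label-blindness forces $A(D)$ to give the same weights to all locations of a tier that are absent from $D$. By Lemma 1, $\|A(D)\|^2\le\min\{L,n+k\}\le2\Lambda$. Thus $\mathbb E\|W-\bar w\|^2\le2\Lambda/K$.

For a tier $S$ with share $q$,

$$\min\{|S|,r_S\}\le1+\min\{\sqrt{nq},\,(nq/\nu)^{1/3}\}.$$

The second bound follows from $\kappa\le1/(\nu n)$. The first is immediate if $|S|\le\sqrt{nq}$, and otherwise follows from $\kappa\le q/|S|$. Summing over tiers and using concavity gives $J\le\sum_S\min\{|S|,r_S\}\le k+H\le2H$.

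In a tier split into intervals, $\mathbb Ee_a^2\le2/(Mp_a)+2/r_S^2$ and $n^2q\kappa/r_S^2\le r_S$. Since $\sum_a\kappa_a\le\Lambda/n$, we get $\mathbb E\eta^2\le2\Lambda/K+4H$. The bound on $\mathbb E\zeta$ follows.

**The probe finds the interaction.** Condition on Steps 1 and 2. The function $W-U$ is a policy that is constant on groups, and $U$ is orthogonal to every function constant on groups. By Lemma 1, $\|W\|^2\le\|U\|^2+J$. We are done if $\|U\|\le4\|W-\bar w\|$ or $\|U\|\le32\eta$, so assume that neither holds.

Summing (1) over pairs gives

$$4n\,\mathbb E\langle f,\Phi\rangle=\sum_{\mathcal C}\frac1{|\mathcal C|}\sum_{a,b\in\mathcal C}p_a\langle U_a,\bar w_a-\bar w_b\rangle_P=\langle U,\bar w\rangle=\|U\|^2-\langle U,W-\bar w\rangle\ge\tfrac34\|U\|^2.$$

By (2) and Jensen's inequality,

$$\mathbb E\sum_a\frac{p_a}{\kappa_a}\|\Phi_a\|_P^2\le4\|U\|^2.\tag{4}$$

At each $x$, the function $\Phi$ sums to zero over each group, while $f-g-e$ is constant on each group. Thus $\langle f,\Phi\rangle=\langle g,\Phi\rangle+\langle e,\Phi\rangle$. Cauchy–Schwarz and (4) give $4n\,\mathbb E|\langle e,\Phi\rangle|\le8\eta\|U\|\le\|U\|^2/4$. Therefore

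$$\mathbb E\langle g,\Phi\rangle\ge\frac{\|U\|^2}{8n}.$$

**Clipping loses little.** Since $\Pi$ is self-adjoint, $\gamma=\frac14\mathbb E\langle g,\mathrm{clip}(\Phi/(2\theta))\rangle$. If $\theta=1$, no clipping occurs because $|\Phi|\le2$, and so $\gamma\ge\|U\|^2/(64n)$.

Otherwise $\theta=\beta/\nu$. We use $|u-\mathrm{clip}(u)|\le u^2/4$ together with $\mathbb E\|\Phi\|^2\le\|U\|^2/(2\nu n)$, which follows from (4). Then

$$4\gamma\ge\frac{\mathbb E\langle g,\Phi\rangle}{2\theta}-\frac{\beta\,\mathbb E\|\Phi\|^2}{16\theta^2}\ge\frac{\|U\|^2}{16n\theta}-\frac{\|U\|^2}{32n\theta}.$$

In both cases $\|U\|^2\le128\,n\theta\gamma$, as claimed. ∎

### A.3. Proof of Theorem 2

**Validity.** For any $f$, any learner and any tuning parameters, $W$ and $V$ are policies that are independent of the records in Step 4. Validity follows from Lemma 2 and a union bound over the two policies and the rounds.

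**Power.** Every policy satisfies $|G(w)|\le\min\{1,\beta\}\le\theta$. In particular $\theta n/\Delta\ge n$, so rounding $K$ down costs only a constant factor. Consider one round, for which $\ell=\log(2R/\delta)=O(\log(1/\delta))$. For any fixed $c\in(0,1)$, a large enough $C$ in the theorem ensures that

$$\frac{\ell\theta}K\le c\,\varepsilon^2\Delta\qquad\text{and}\qquad\frac\ell M\Big(H+\frac\Lambda K\Big)\le c\,\varepsilon^2\Delta^2.\tag{5}$$

Here we used $\Lambda/(KM)=n\Lambda/M^2$. Since $H\ge1$, (5) also gives $M\ge\ell$.

By Lemma 3 and Markov's inequality, with probability at least $3/8-1/8=1/4$ we have both $G(W)\ge\Delta-8\theta/K$ and $\zeta\le8\,\mathbb E\zeta$. Fix such an outcome of Steps 1 and 2. There are two cases.

- **Suppose $\gamma\le\Delta$.** Lemma 5 and (5) give $\ell\|W\|^2/M=O(c\,\varepsilon^2\Delta^2)$. By Lemma 2 and Markov's inequality, with probability at least $1/2$,
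$$\mathrm{LCB}(W)\ge\Delta-8\theta/K-10\|W\|\sqrt{\ell/M}.$$
- **Suppose $\gamma>\Delta$.** Lemma 3 gives $G(V)\ge\Delta-8\theta/K$ with probability at least $3/8$. Since $\|V\|\le2$, Lemma 2 then gives, with conditional probability at least $1/2$,
$$\mathrm{LCB}(V)\ge\Delta-8\theta/K-20\sqrt{\ell/M}.$$

For a small absolute constant $c$, both right-hand sides are at least $(1-\varepsilon)\Delta$. Each round therefore succeeds with probability at least $\frac14\cdot\frac38\cdot\frac12>\frac1{22}$. All $R$ rounds fail with probability at most $e^{-R/22}\le\delta$.

With the default parameters, $\theta=1$, $\Lambda=n$ and $H=\sqrt{kn}$. If $n\ge k/\Delta^2$, then $H/\Delta^2\le n/\Delta$, which gives the last claim. ∎

### A.4. Proof of Proposition 1

We always have $\hat\Delta\ge0$, and $\hat\Delta\ge\min\{G(w),\mathrm{LCB}(w)\}$ for $w\in\{W,V\}$. Apply Lemma 2 to $W$, and apply it to $V$ conditionally on Steps 1 and 2. This gives

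$$\mathbb E\hat\Delta\ge\Delta-5\sqrt{\ell\,\mathbb E\|W\|^2/M}\qquad\text{and}\qquad\mathbb E\hat\Delta\ge\mathbb E\gamma^+-10\sqrt{\ell/M}.$$

If $\mathbb E\hat\Delta<\Delta/2$, the first inequality forces $\ell\,\mathbb E\|W\|^2/M>\Delta^2/100$. The assumption on $m$ gives $\ell\,\mathbb E\zeta/M\le\Delta^2/200$. Lemma 5 then yields $\mathbb E\gamma^+\ge M\Delta^2/(25600\,\ell\theta n)$, and the second inequality completes the proof. ∎

### A.5. Proof of Corollary 1

Write $m_1=\beta n/\Delta$, $m_2=\sqrt{n\min\{n,L\}}/\Delta$ and $m_3=L/\Delta^2$. The claimed rate is $\min\{m_1+m_2,\;n+m_3\}$.

**Upper bound.** Apply Theorem 2 with $\varepsilon=1/4$ and $\nu=3/16$. Since $n\ge\Delta^{-3}$, we have $H/\Delta^2=O(n)=O(m_1)$. Thus $O(\log^2(1/\Delta)(m_1+m_2))$ records suffice. Alternatively, run the learner once and apply Step 4 to its output, whose squared norm is at most $L$. By Lemma 2, $n+O(\log(1/\Delta)\,m_3)$ records suffice.

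**Lower bound.** We have $\sqrt{2\delta}=\Delta/5$ and $\hat\Delta\le1$. So whenever Theorem 1 applies with $\Gamma\le\Delta/4$, it gives an instance with $\mathbb E\hat\Delta<\Delta/2$, and hence $m^*>m$.

Suppose (ii) holds. Then $m_2\le m_1$, so the claimed rate is at most $n+2\min\{m_1,m_3\}$. Let

$$m=\Big\lfloor\min\Big\{\frac{m_1}{4C_1\log L},\frac{m_3}{32}\Big\}\Big\rfloor .$$

If $m<n$, then $m^*>m$ by definition. Otherwise $m\ge\Delta^{-2}$. By (ii), both entries of the minimum are at least $L/(2\beta\Delta)$, so $m\ge L/(4\beta\Delta)$. Theorem 1(b) applies with $\Gamma\le\Delta/4$, and again $m^*>m$. Together with $m^*\ge n$, this proves the claim.

Suppose (i) holds and (ii) fails. Since (i) implies $\Delta\le\beta/16$, we must have $n\beta^2<2C_1L\log L$. Thus $m_1\le\sqrt{2C_1\log L}\;m_2$. Theorem 1(a) gives $m^*\ge m_2/75$, which completes the proof. ∎
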